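# How Bad Can a Local Maximum Be? Locality Gaps for Cavender–Farris–Neyman Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-likelihood phylogenies are usually found by hill climbing. We ask how far from optimal such a search can stop, with no assumption on how the alignment arose. We use the two-state Cavender–Farris–Neyman model on binary trees with $n$ leaves, and measure a fit by its negative log likelihood minus the uniform-root term.

On a fixed tree, consider edge probabilities of finite loss that cannot be improved on any connected set of at most $w$ edges. Their worst-case ratio to the optimum is unbounded for $w\le6$ and is $1+\Theta(1/\log w)$ for $w\ge63$. For topology search, the worst-case ratio is exactly $4$ under tree bisection and reconnection, $O(\log n)$ under subtree pruning and regrafting, and $\Theta(n)$ under nearest-neighbor interchange.

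## 1. Introduction

Likelihood programs improve a phylogeny a little at a time. They refit a few edges, or move a subtree, and stop when no such step helps [2,3]. The likelihood can have several local maxima, so the result need not be optimal. It is natural to ask whether it must at least be nearly optimal. The worst ratio between a local and a global optimum is called the **locality gap** of the search.

We study the binary Cavender–Farris–Neyman (CFN) model with $n$ taxa and $M$ sites. A **fit** $(T,p)$ consists of an unrooted binary topology $T$ and a flip probability $p_e\in[0,1/2]$ for each edge. If $L(T,p)$ is its negative log likelihood, its **normalized loss** is
$$
F(T,p)=L(T,p)-M\ln2 .
$$
Put $F_T^\star=\min_pF(T,p)$ and $F^\star=\min_TF_T^\star$.

Foroughmand-Araabi and Goliaei [1] gave an approximation scheme for $F_T^\star$. It is a dynamic program built on a bound for the entropy of the ancestral states. We show that the same bound controls local search, which needs neither prescribed ancestral sequences nor a dynamic program.

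### 1.1. Main results

A **window** is a connected set of edges. Call $p$ **$w$-optimal** if its loss is finite and cannot be lowered by changing the probabilities in one window of at most $w$ edges. The case $w=1$ describes the fixed points of coordinate ascent. Let $\Gamma(w)$ be the supremum of $F(T,p)/F_T^\star$ over all topologies, all alignments with $F_T^\star>0$, and all $w$-optimal $p$.

**Theorem 1 (Windows on a fixed tree).**

(a) Let $t\ge5$ be an integer and $w\ge2^{t+1}-1$. Every $w$-optimal $p$ satisfies
$$
F(T,p)\le\frac{t+4}{t-4}\,F_T^\star .
$$

(b) For $w\le6$, $\Gamma(w)=\infty$. With $n\ge4$ taxa and one site, the ratio can be at least $(n-2)/2$.

(c) For every $w\ge1$,
$$
\Gamma(w)\ge1+\frac1{1040\,(\lceil\log_2w\rceil+20)} .
$$
This holds even if a step may change any $w$ edges, connected or not.

Thus $\Gamma(w)=1+\Theta(1/\log w)$ for $w\ge63$. A window size depending only on the desired accuracy suffices for every tree and every alignment.

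For topology search we use the three standard moves [4].

- **Tree bisection and reconnection** (TBR) deletes an edge and joins the two parts by a new edge, attached anywhere in each part.
- **Subtree pruning and regrafting** (SPR) is a TBR move in which one part keeps its old attachment point.
- **Nearest-neighbor interchange** (NNI) is an SPR move that replaces a single split.

A fit is **TBR-optimal** if $F(T,p)\le F_{T'}^\star$ for $T'=T$ and for every TBR neighbor $T'$. Define SPR-optimal and NNI-optimal fits likewise. Their gaps are measured against $F^\star$.

**Theorem 2 (Topology search).**

(a) Every TBR-optimal fit satisfies $F(T,p)\le4F^\star$. No smaller constant holds for all $n$.

(b) Every SPR-optimal fit satisfies $F(T,p)\le(8\ln n+18)F^\star$.

(c) The locality gap of NNI on $n$ taxa lies between $\lfloor n/3\rfloor$ and $n-1$.

The lower bounds persist when every neighboring topology must be strictly worse. All three statements also hold for the parsimony score of binary characters.

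Adding $M\ln2$ transfers each upper bound from $F$ to $L$. The lower bounds are not asserted for $L$.

### 1.2. Related work and local-search landscape

Table 1 collects the results. We know of no earlier worst-case approximation guarantee for local optima of phylogenetic likelihood under these neighborhoods.

**Table 1. Locality gaps for the normalized CFN loss.**

| Search | Neighborhood | Lower bound | Upper bound |
|---|---|---|---|
| Fixed tree | Windows, $w\le6$ | $(n-2)/2$ | No constant bound |
| Fixed tree | Windows, $w\ge63$ | $1+\Omega(1/\log w)$ | $1+O(1/\log w)$ |
| Topology | NNI | $\lfloor n/3\rfloor$ | $n-1$ |
| Topology | SPR | $4$, in the limit of large $n$ | $8\ln n+18$ |
| Topology | TBR | $4$, in the limit of large $n$ | $4$ |

Steel [5] and Chor, Hendy, Holland, and Penny [6] exhibited multiple likelihood maxima. The closest positive results assume data generated by the model. Clancy, Lyu, and Roch [7] prove that coordinate ascent converges when edges are short and the starting point is near the true parameters. Štefankovič and Vigoda [8] show that SPR has no spurious optima when edges are sufficiently short and sites sufficiently numerous. For arbitrary data, [1] gives a fixed-tree approximation scheme and a $(2\ln4+\varepsilon)$-approximation over topologies. Those algorithms do not constrain where hill climbing stops.

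Several of our tools are borrowed.

- Lemma 3 is from [1]. Lemma 4 is the variational principle behind EM [9]. Rewiring a tree against a fixed posterior is the idea of Structural EM [10].
- Depth classes appear in [1,11], and edge-disjoint descent paths in [12]. Comparing a local and a global optimum piece by piece follows geometric local-search schemes such as [13].
- Imase and Waxman [14] bounded the cost of metric Steiner trees that admit no improving edge swap; see also [15]. The counting in Lemma 10 is a version of their argument, and the TBR upper bound for parsimony should be credited to it. The last step of Lemma 11 is the usual packing bound for greedy Steiner trees [14].
- Lemma 12 uses the known parsimony limit of likelihood [16,17].

### 1.3. Proof overview

The loss of a fit equals an expected edge cost minus an entropy. Any random assignment of ancestral sequences gives an upper bound of the same form. For Theorem 1(a), we splice the posterior of a global optimum into the posterior of the local one, one window at a time. When the resulting inequalities are summed, the entropy terms have the favorable sign and only boundary costs remain.

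For the matching lower bound, we build an alignment with many scales. A second reconstruction saves a little at each scale, but moving a site toward it costs an extra substitution. A set of $w$ edges reaches only about $\log w$ scales of a typical site, which is too few to repay that cost.

For Theorem 2, local optimality bounds the cost of each edge by distances across it. Shearer's inequality shows that the taxa have a tour of length at most $2F^\star$, and we charge the edge costs to this tour. A product construction shows that the factor four is exact.

## 2. Model and notation

Let $n\ge3$. Taxon $a$ has an observed sequence $z_a\in\{0,1\}^M$. Let $K_q(s,s')$ be $1-q$ if $s=s'$ and $q$ otherwise. Then
$$
F(T,p)=-\sum_{i=1}^M\ln Z_i,\qquad
Z_i=\sum_x\prod_{uv\in E(T)}K_{p_{uv}}(x_u,x_v)\le1,
\tag{1}
$$
where $x$ ranges over binary labelings that agree with the taxa at site $i$.

Formula (1) also makes sense when vertex degrees are arbitrary and some taxa are internal vertices. Inserting or contracting an edge of probability zero does not change it. Neither does suppressing an unlabeled vertex of degree two, since $K_qK_r=K_{q+r-2qr}$.

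A **reconstruction** is a random assignment $X=(X_v)$ of sequences to vertices, with $X_a=z_a$ at every taxon. Its entropy is $H(X)$, and its **cost** on the edge $e=uv$ is
$$
\mathcal E_e(p,X)=-\,\mathbb E\sum_i\ln K_{p_e}\big(X_u^{(i)},X_v^{(i)}\big).
$$
The **posterior reconstruction** of a fit with finite loss is drawn from the model conditioned on the alignment. For this reconstruction we abbreviate the costs to $\mathcal E_e$ and put $\mathcal E=\sum_e\mathcal E_e$.

For jointly distributed sequences $U,V$, define
$$
d(U,V)=MH_2\big(\min\{\mathbb E\,d_H(U,V)/M,\ 1/2\}\big),
$$
where $d_H$ is Hamming distance and $H_2$ is binary entropy in natural units. This is a nondecreasing concave function of $\mathbb E\,d_H$ that vanishes at zero, so $d$ obeys the triangle inequality. Minimizing $\mathcal E_{uv}(p,X)$ over $p_{uv}\in[0,1/2]$ gives exactly $d(X_u,X_v)$.

**Lemma 3 (Entropy bound [1, Lemma 3]).** On a rooted or unrooted binary tree, every fit of finite loss has $\mathcal E\le2F(T,p)$.

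The cited lemma concerns one site of a rooted tree. We sum it over sites, after inserting a root by a zero-probability edge if necessary. Since $K_q\le1-q$, it implies
$$
M\sum_ep_e\le2F(T,p).
\tag{2}
$$

**Lemma 4 (Trial reconstructions).** On any tree, every reconstruction $X$ satisfies
$$
F(T,p)\le\sum_e\mathcal E_e(p,X)-H(X),
$$
with equality for the posterior. In particular, $F(T,p)\le\mathcal E$.

**Proof.** If the right side is finite, so is the left. Their difference is then the relative entropy of the law of $X$ with respect to the posterior. $\square$

Both upper-bound arguments use the following paths. Root $T$ at a leaf $\rho$ and order the two children of each internal vertex. The **descent path** of an internal vertex $v$ goes to its first child and then follows second children to a leaf $a_v$. For a leaf $v\ne\rho$, take the empty path and $a_v=v$. These paths are edge-disjoint. The triangle inequality therefore gives, for the posterior,
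$$
\sum_{v\ne\rho}d(X_v,z_{a_v})\le\mathcal E .
\tag{3}
$$

## 3. Local optima on a fixed tree

We first prove the upper bound and show that small windows fail. We then construct the multiscale instance and prove that no $w$ edges can improve it.

### 3.1. Splicing two posteriors

**Proof of Theorem 1(a).** Let $p$ be $w$-optimal and let $q$ be optimal on $T$. Draw their posterior reconstructions $X$ and $Y$ independently. Write their edge costs as $\mathcal E^p_e$ and $\mathcal E^q_e$, and put $\Delta_v=d(X_v,Y_v)$. The reconstructions agree at the leaves, so (3) and Lemma 3 give
$$
\sum_v\Delta_v\le2F(T,p)+2F_T^\star .
\tag{4}
$$

Fix a residue $j$ modulo $t$. A **cut edge** joins two internal vertices, the lower of which has depth congruent to $j$. Removing the cut edges and the leaves divides the internal vertices into connected **pieces**. A piece $C$ has at most $2^t-1$ vertices, so its $2|C|+1$ incident edges form an allowed window.

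Let $E_C$ consist of the edges from vertices of $C$ to their children. Add the edge at $\rho$ if it meets $C$. The sets $E_C$ partition $E(T)$.

Let $X'$ equal $Y$ on $C$ and $X$ elsewhere. By independence, $H(X')=H(Y_C)+H(X_{\bar C})$, where $\bar C$ is the complement of $C$. Change the probabilities on the edges incident with $C$ as follows.

- On an edge that is not cut, use $q_e$. Its cost is $\mathcal E_e^q$.
- On a cut edge $uv$ with upper endpoint $u\in C$, use the best probability. Its cost is $d(Y_u,X_v)\le\mathcal E^q_{uv}+\Delta_v$.
- On a cut edge $uv$ with lower endpoint $v\in C$, use the best probability. Its cost is $d(X_u,Y_v)\le\mathcal E^p_{uv}+\Delta_v$.

This change cannot lower the loss. Apply Lemma 4 with equality to $X$ and as an upper bound to $X'$. After cancellation,
$$
\sum_{e\in E_C}\mathcal E^p_e-H(X_C\mid X_{\bar C})
\le\sum_{e\in E_C}\mathcal E^q_e-H(Y_C)+\sum_{uv}\Delta_v ,
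\tag{5}
$$
where the last sum runs over the cut edges meeting $C$ and $v$ is the lower endpoint.

The chain rule gives $\sum_CH(X_C\mid X_{\bar C})\le H(X)$, and subadditivity gives $\sum_CH(Y_C)\ge H(Y)$. Each cut edge meets two pieces. Summing (5) therefore yields
$$
F(T,p)\le F_T^\star+2\sum_{\operatorname{depth}(v)\equiv j}\Delta_v .
$$
Average over $j$ and use (4) to obtain
$$
F(T,p)\le F_T^\star+\frac4t\big(F(T,p)+F_T^\star\big).
$$
Rearranging proves the claim. $\square$

### 3.2. Small windows

**Proof of Theorem 1(b).** Take a caterpillar whose leaves read $0,1,\ldots,1,0$ at a single site. Call the path between the two $0$-leaves the spine. Give spine edges probability $0$ and the other $n-2$ edges probability $1/2$. The loss is $(n-2)\ln2$. Putting $1/2$ on the two end edges of the spine and $0$ elsewhere gives loss $2\ln2$.

Suppose some window improves the first fit. The likelihood is multilinear in $p$, so there is an improvement with all probabilities in $\{0,1/2\}$. Delete its edges of probability $1/2$. No component contains both leaf states, and $Z_1=2^{1-c}$, where $c$ counts the components containing leaves. Improvement means $c\le n-2$.

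Hence two $1$-leaves share a component. That component separates the two $0$-leaves, so the $1$-leaves occupy at most $n-4$ components. At least three $1$-leaves must then have changed pendant edges.

The window contains these three edges and, being connected, at least two spine edges between them. It also contains a deleted spine edge on each side, separating them from the $0$-leaves. It therefore has at least seven edges. $\square$

### 3.3. A multiscale instance

Fix $w\ge1$ and set
$$
B=\lceil\log_2w\rceil+20,\qquad A=80B,\qquad N=2^{2A},\qquad M=2^{3A}.
$$
The **skeleton** is a complete rooted binary tree of height $2A$. Each of its $N$ leaves indexes one **path site**. For a skeleton node $v$, let $I_v$ be the set of path sites indexed by leaves at or below $v$, and put $m_v=|I_v|$. Each nonleaf node also receives its own set $J_v$ of $m_v$ **private sites**. This uses $(2A+1)N\le M$ sites, and the remaining sites are constantly zero. We identify a sequence with the set of sites where it equals one.

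Replace each nonleaf node $v$ by a **cell** with eight edges:

- a path $v_1v_2v_3v_4$;
- edges from $v_1,v_2,v_3$ to new taxa $\alpha_v,\beta_v,\gamma_v$, with sequences $I_v$, $\varnothing$, and $I_v\cup J_v$, respectively;
- an edge from $v_4$ to $u_1$ for each child $u$ of $v$.

If $u$ is a skeleton leaf, then $u_1$ is a taxon with sequence $I_u$. Call the resulting tree $T$.

Let $x^0$ assign the sequence $I_v$ to $v_1,\ldots,v_4$ in every cell. Let $c_e$ count its disagreements on the edge $e$, and put $p^0_e=c_e/M$. In cell $v$, the counts are $m_v$ at $\beta_v$ and at $\gamma_v$, and $m_v/2$ on each edge to a child. The other four counts are zero, and we call those edges **zero edges**. Every internal vertex is joined to a taxon by zero edges. Thus $x^0$ is the only reconstruction of positive probability under $p^0$.

In the top cell, $v_1$ has degree two. We keep it as a root during the analysis. Suppressing it merges two zero edges, and a change to the merged edge can be simulated on one of them.

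**Lemma 5 (Global improvement).** We have $F(T,p^0)\le13NA^2$ and $F(T,p^0)-F_T^\star\ge NA$.

**Proof.** Put $D(c)=MH_2(c/M)$, so that $F(T,p^0)=\sum_eD(c_e)$. For $c\ge1$,
$$
c\ln(\mathrm eM/c)-c^2/M\le D(c)\le c\ln(\mathrm eM/c).
\tag{6}
$$
Cell $v$ has total count $3m_v$, and the sum of $m_v$ over all cells is $2AN$. Hence $F(T,p^0)\le6AN\ln(\mathrm eM)\le13NA^2$.

Now assign the all-zero sequence to every internal vertex. Lemma 4 gives
$$
F_T^\star\le\sum_{\text{cells }v}\big[D(m_v)+D(2m_v)\big]+ND(1).
$$
By (6), the saving in a cell with $m_v=m$ is
$$
2D(m)+2D(m/2)-D(m)-D(2m)\ge3m\ln2-\frac{5m^2}{2M}\ge2m .
$$
The total saving is at least $4AN-N\ln(\mathrm eM)\ge AN$. $\square$

### 3.4. Stability of the instance

**Lemma 6 (No local improvement).** If $p$ differs from $p^0$ on at most $w$ edges, then $F(T,p)\ge F(T,p^0)$.

**Proof.** We may assume $F(T,p)\le F(T,p^0)$. Use the odds $\lambda_e=p_e/(1-p_e)\in[0,1]$, and define $\lambda^0_e$ likewise. Note that $c_e/M\le\lambda_e^0\le2c_e/M$. Put
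$$
\widehat\lambda_e=\max\{\lambda_e,\lambda^0_e/8\},\qquad
y_e=\max\{\lambda_e-4\lambda^0_e,\,0\},\qquad W=\sum_ey_e .
$$
On a zero edge, $\widehat\lambda_e=y_e=\lambda_e$.

The **weight** of an edge set is the product of its values $\widehat\lambda_e$. By (2) and Lemma 5, $\sum_e\widehat\lambda_e\le8F(T,p^0)/M\le104A^22^{-A}$. The nonempty edge sets therefore have total weight
$$
\prod_e(1+\widehat\lambda_e)-1\le208A^22^{-A}\le\eta:=2^{-40B}.
\tag{7}
$$

*Step 1: the cost of moving the parameters.* A **change** of a single-site labeling is an edge whose endpoints disagree. A labeling is determined by its set of changes, and we give it the weight of that set. Let $Q_i$ be the total weight of the labelings at site $i$, divided by the weight of $x^0$ at that site. Since $\widehat\lambda\ge\lambda$, formula (1) gives
$$
F(T,p)\ge\sum_eg_e(\lambda_e)-\sum_i\ln Q_i,\qquad
g_e(\lambda)=M\ln(1+\lambda)-c_e\ln\max\{\lambda,\lambda_e^0/8\},
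$$
where the last term is absent on zero edges. Also $\sum_eg_e(\lambda^0_e)=F(T,p^0)$.

We claim that $g_e(\lambda_e)\ge g_e(\lambda_e^0)+My_e/4$. On a zero edge this follows from $\ln(1+\lambda)\ge\lambda/2$. On another edge, $g_e$ is minimized over $[\lambda_e^0/8,1]$ at $\lambda^0_e$, and its derivative is at least $M/2-M/4$ on $[4\lambda_e^0,1]$. Below $\lambda_e^0/8$, it exceeds $g_e(\lambda^0_e)$ by at least $c_e\ln8-M\lambda_e^0\ge0$. This proves the claim, and hence
$$
F(T,p)-F(T,p^0)\ge\frac{MW}4-\sum_i\ln Q_i .
\tag{8}
$$

*Step 2: every other labeling has an extra change.* We give each site a family of disjoint edge sets, called **blocks** and indexed by cells.

A path site $i$ has one block for each cell $v$ with $i\in I_v$. Let $u$ be the child of $v$ with $i\notin I_u$. The block consists of the edges of cell $v$ and, if it exists, cell $u$. It contains two edge-disjoint paths joining taxa with different states. The first runs from $\alpha_v$ to $\beta_v$. The second runs from $\gamma_v$ to $\alpha_u$, or to $u_1$ if $u$ is a skeleton leaf. Every labeling thus has at least two changes per block. The labeling $x^0$ has exactly two per block and none elsewhere.

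No other labeling has so few changes. Such a labeling would have one change on each of these paths and no others. Each $u_1$ above would then have state $0$, since it is a taxon or is joined to $\beta_u$ without a change. Now work upward from the skeleton leaf indexing $i$. The vertex $v_4$ inherits state $1$ from its other child, so the second path changes on $v_4u_1$. Thus $v_3$ and $v_2$ have state $1$. The first path then changes at $\beta_v$, and $v_1$ has state $1$. The labeling is $x^0$.

A private site in $J_v$ has one block, the edges of cell $v$. Every labeling has a change there, and only $x^0$ has just one change in total. A constant site has no blocks.

*Step 3: summing over labelings.* Let $E_v^+$ be the edges of cell $v$ and its child cells, and put $W_v=\sum_{e\in E_v^+}y_e$. Each edge lies in at most two of these sets, so $\sum_vW_v\le2W$. Call $v$ **active** if a zero edge of $E_v^+$ has $p_e>0$. At most $2w$ cells are active. Define
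$$
\xi_v=\begin{cases}MW_v/m_v,&v\text{ active},\\0,&\text{otherwise},\end{cases}
\qquad r_v=(1+2^{12}\xi_v)^2-1 .
$$

Fix a site and a labeling $x\ne x^0$. Call a block **open** if one of its zero edges is a change of $x$. In a block that is not open, the cell vertices agree with $x^0$, so $x$ has all the changes of $x^0$ in that block.

Suppose first that no block is open. The additional changes of $x$ are then the edges leaving the set of vertices where $x$ and $x^0$ differ. There are at least two, and one of them is a zero edge. By (7), these labelings contribute at most $\eta W$ to $Q_i$.

Otherwise, mark some of the changes of $x$. In each block that is not open, mark the changes of $x^0$. In each open block, mark a changed zero edge and, for a path site, one more change. By Step 2, some change remains unmarked.

We bound the total weight of the possible marks in an open block $v$, relative to the weight of $x^0$ in that block. It is zero if $v$ is inactive. The counts in $E_v^+$ sum to at most $6m_v$, so $\sum_{e\in E_v^+}\widehat\lambda_e\le W_v+48m_v/M$. For a path site and an active cell, the relative weight is therefore at most
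$$
\frac{W_v\,(W_v+48m_v/M)}{\frac{m_v}{8M}\cdot\frac{m_v}{16M}}
=128\,\xi_v(\xi_v+48)\le r_v .
$$
For a private site it is at most $8\xi_v\le r_v$. Sum over the nonempty sets of open blocks, and use (7) for the unmarked changes. This gives
$$
Q_i\le1+\eta W+\eta\Big[\prod_v(1+r_v)-1\Big],
\tag{9}
$$
where $v$ runs over the blocks of site $i$.

*Step 4: distributing the factor $\eta$.* Put $s=2^{-20}$, so that $\eta=s^{2B}$. For site $i$, set $s_{iv}=s$ on its $B$ deepest active blocks, or on all its active blocks if there are fewer. Set $s_{iv}=1$ on its other blocks. Comparing monomials gives
$$
\eta\Big[\prod_v(1+r_v)-1\Big]\le\prod_v(1+s_{iv}^2r_v)-1\le\prod_v(1+2^{12}s_{iv}\xi_v)^2-1 .
$$
With (9), this yields $\ln Q_i\le\eta W+2^{13}\sum_vs_{iv}\xi_v$.

Fix an active cell $v$. It indexes a block for the $2m_v$ sites in $I_v\cup J_v$. If $s_{iv}=1$, then $i\in I_u$ for an active cell $u$ at least $B$ levels below $v$. There are at most $2w\,2^{-B}m_v\le2sm_v$ such sites. Hence $\sum_is_{iv}\le4sm_v$, and
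$$
\sum_i\ln Q_i\le\eta MW+2^{15}sM\sum_vW_v\le\Big(\eta+\frac1{16}\Big)MW\le\frac{MW}4 .
$$
Inequality (8) completes the proof. $\square$

**Proof of Theorem 1(c).** By Lemma 6, no set of $w$ edges improves $p^0$. By Lemma 5, $F(T,p^0)/F_T^\star\ge1+1/(13A)=1+1/(1040B)$. $\square$

## 4. Local optima of topology search

We obtain the upper bounds by comparing edge costs with a tour of the taxa. We construct the lower bounds for parsimony and transfer them to likelihood.

### 4.1. Exchanging one edge

**Lemma 7 (Edge exchange).** Let $X$ be the posterior reconstruction of $(T,p)$ and let $e=uv$ be an edge. Take a vertex $a$ on the side of $v$ and a vertex $b$ on the side of $u$. If the fit is TBR-optimal, then
$$
\mathcal E_e\le d(X_a,X_b).
\tag{10}
$$
If the fit is SPR-optimal, (10) holds whenever $a$ is $v$ or a neighbor of $v$.

**Proof.** Replace $e$ by an edge $ab$ with the best probability for $X$, and keep all other probabilities. Using $X$ as the trial reconstruction in Lemma 4, the new tree has loss at most
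$$
F(T,p)-\mathcal E_e+d(X_a,X_b).
$$
Insert zero-probability edges and suppress vertices of degree two to make this tree binary, with its taxa at the leaves. The resulting topology is $T$ or a TBR neighbor, so its loss is at least $F(T,p)$.

If $a=v$, the move is an SPR move. If $v$ has other neighbors $a$ and $a'$, suppressing $v$ creates an edge $aa'$. Attaching at $a$ can be realized by subdividing that edge with probability zero on the part next to $a$. This is again an SPR move. $\square$

### 4.2. A tour of the taxa

Let $\Lambda$ be the length of a shortest cyclic tour of the taxa under the distances $d(z_a,z_b)$. We bound it using Shearer's inequality.

**Lemma 8 (Shearer [18]).** If every coordinate of a finite-valued random vector $Y$ lies in at least $k$ of the sets $P_1,\ldots,P_m$, then $\sum_jH(Y_{P_j})\ge kH(Y)$.

**Lemma 9 (Tour bound).** We have $\Lambda\le2F^\star$.

**Proof.** Take a globally optimal fit, with posterior $Y$ and total cost $\mathcal E$. Draw its tree in the plane. The $n$ paths between cyclically consecutive leaves cover every edge twice and every internal vertex three times.

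Regard one such path $P$, with ends $a,b$, as a tree on two taxa. Suppressing its inner vertices shows that its loss is at least $d(z_a,z_b)$. Lemma 4, applied to the restriction of $Y$, gives
$$
d(z_a,z_b)\le\sum_{e\in P}\mathcal E_e-H(Y_P).
$$
Sum over the paths and apply Lemma 8 to the internal vertices. The result is $\Lambda\le2\mathcal E-3H(Y)\le2F^\star$. $\square$

### 4.3. Guarantees for TBR and SPR

**Lemma 10 (TBR).** A TBR-optimal fit has $\mathcal E\le2\Lambda$.

**Proof.** For $\theta\ge0$, let $k(\theta)$ count the edges with $\mathcal E_e>\theta$. Suppose $k(\theta)\ge1$, and contract all other edges. In the resulting tree, a node containing no taxon has degree at least three. Hence more than half of its $k(\theta)+1$ nodes contain taxa.

By (10), taxa in different nodes are at distance greater than $\theta$. The optimal tour enters each of these groups of taxa, so it has at least $k(\theta)/2$ steps longer than $\theta$. Integrating over $\theta$ gives $\Lambda\ge\mathcal E/2$. $\square$

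An SPR move cannot attach the pruned subtree at an arbitrary leaf. It can attach it at either child of its root, and averaging these two choices is enough for a logarithmic bound.

**Lemma 11 (SPR).** An SPR-optimal fit has $\mathcal E\le\big(6+4\ln(2n)\big)\Lambda$.

**Proof.** Use the root $\rho$ and the descent paths of Section 2. For each vertex $c$ with an internal parent, let $\mathcal L_c$ be the set of taxa below that parent. It does not contain $\rho$. Put
$$
\delta_c=\min_{b\notin\mathcal L_c}d(z_{a_c},z_b),
$$
where $b$ ranges over taxa. If $e$ is the edge above the parent of $c$, Lemma 7 gives
$$
\mathcal E_e\le d(X_c,z_{a_c})+\delta_c .
$$
Average this over the two children of each internal vertex. Every remaining edge is pendant, and Lemma 7 bounds its cost by the distance from its leaf to the next taxon on the tour. Summing and using (3) gives $\mathcal E\le\Lambda+\frac12\mathcal E+\frac12\sum_c\delta_c$, that is,
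$$
\mathcal E\le2\Lambda+\sum_c\delta_c .
\tag{11}
$$

Say that distinct vertices $c,c'$ **conflict** if $a_{c'}\in\mathcal L_c$ and $a_c\in\mathcal L_{c'}$. Let $v$ be the parent of $c$. A conflicting vertex no deeper than $c$ is the sibling of $c$, or $v$ itself, or a vertex whose descent path uses the edge above $v$. There is at most one vertex of the last kind. Greedy coloring in order of depth therefore gives four classes without conflicts.

Within a class, $d(z_{a_c},z_{a_{c'}})\ge\min\{\delta_c,\delta_{c'}\}$. Suppose the $j$th largest value in the class is $\delta>0$. If $j\ge2$, there are $j$ taxa at pairwise distance at least $\delta$, so $\delta\le\Lambda/j$. The same bound is immediate for $j=1$. A class has fewer than $2n$ members and so contributes at most $(1+\ln(2n))\Lambda$ to (11). $\square$

### 4.4. From parsimony to likelihood

The **parsimony score** $S(T)$ is the minimum total number of changes over all reconstructions. Put $S^\star=\min_TS(T)$.

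**Lemma 12 (Transfer).** Fix one of the three moves. Suppose $S^\star>0$ and no neighbor of $T$ has a smaller parsimony score. For every $\varepsilon>0$, there is an alignment on the same taxa for which $F_T^\star/F^\star\ge S(T)/S^\star-\varepsilon$ and $F_T^\star<F_{T'}^\star$ for every neighbor $T'$.

**Proof.** Repeat the alignment many times, and then add one site for each split of $T$. The added sites have a smaller total score on $T$ than on any other binary topology. Thus $T$ becomes strictly better than its neighbors, while its ratio changes by less than $\varepsilon/2$.

Now append constant sites until the length is $M$. It suffices to show that $F_{T'}^\star/\ln M\to S(T')$ for every topology $T'$ as $M\to\infty$.

Lemma 4, applied to a most parsimonious reconstruction, gives $F_{T'}^\star\le S(T')\ln(\mathrm eM)$. By (2), the optimal probabilities are then $O(\ln M/M)$. A site of score $\sigma$ has $Z_i\le2^n(\max_ep_e)^\sigma$. The number of nonconstant sites is fixed, and constant sites have $Z_i\le1$. Hence $F_{T'}^\star\ge S(T')\ln M-O(\ln\ln M)$. $\square$

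### 4.5. Matching examples

We repeatedly use one observation. If $k$ edge-disjoint paths join taxa with different states at a site, that site has score at least $k$.

**Lemma 13 (A TBR optimum of ratio near four).** For every $k\ge3$, there are an alignment on $k^2$ taxa and a topology $T$ such that no TBR move lowers $S(T)$, and
$$
S(T)=4k^2-7k,\qquad S^\star\le k^2+4k-8 .
$$

**Proof.** Let $T_0$ be a rooted binary tree with $k$ leaves. Form $T$ by identifying the roots of $k$ copies of $T_0$ with the leaves of an unrooted binary tree. Write $(i,j)$ for leaf $j$ of copy $i$. The alignment has two kinds of sites.

- Each copy has one **row site**, equal to $1$ exactly on the leaves of that copy.
- Each of the $2k-4$ edges $f$ of $T_0$ not incident with its root has two identical **column sites**. They equal $1$ at $(i,j)$ exactly when $j$ lies below $f$.

On $T$, row sites have score $1$ and column sites have score $k$. For comparison, replace each leaf $j$ of $T_0$ by a subtree on the taxa $(1,j),\ldots,(k,j)$. On this topology, column sites have score $1$ and row sites have score at most $k$. This proves the two formulas.

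Consider a TBR move deleting an edge $e$ of $T$. We leave vertices of degree two unsuppressed, since they do not affect scores. Row sites cannot improve.

Fix a column site for $f$, and consider the edge $f$ in one copy. Its lower endpoint is a $1$-leaf or has two edge-disjoint paths to $1$-leaves. Its upper endpoint is not the root of the copy, so it has two edge-disjoint paths to $0$-leaves within the copy. Unless $e$ is this edge, the copy therefore contains a path from a $1$-leaf to a $0$-leaf that avoids $e$.

Thus the move can improve a site only if $e$ is such an edge $f$ in some copy $i$. In that case only the two column sites for $f$ can improve, each by at most one. The new edge has one end in the subtree below $e$. There are two cases for its other end.

If that end is not on an edge of another copy, the new edge gives a path from a leaf below $e$ to a remaining leaf of copy $i$. This path uses no edge of the other copies, so both column sites still have score at least $k$.

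If that end is on an edge of copy $i'\ne i$, two edge-disjoint paths join leaves of copy $i$ to leaves of copy $i'$. One uses the new edge and then descends. The other starts in the remainder of copy $i$, enters copy $i'$ at its root, and descends the other root branch. The row sites of $i$ and $i'$ each gain a change, which cancels any saving. $\square$

**Proof of Theorem 2.** Since $F(T,p)\le\mathcal E$, Lemmas 9–11 give the upper bounds in (a) and (b). Lemmas 12 and 13, with $k\to\infty$, show that the constant in (a) is best possible.

For (c), assign the sequence $z_\rho$ to every internal vertex. Any two taxa are at distance at most $\Lambda/2\le F^\star$, so every topology has $F_T^\star\le(n-1)F^\star$.

For the lower bound, put $k=\lfloor n/3\rfloor$ and use one site. Take a tree containing $k$ disjoint pendant subtrees of the form $((1,0),0)$, and give any remaining taxa state $0$. Its score is $k$, whereas $S^\star=1$. Each of these subtrees has two nested clusters containing both states. An NNI move removes only one split, so at least one cluster from each pair survives. The surviving clusters are disjoint, and the score remains at least $k$. Lemma 12 transfers this example to likelihood.

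For parsimony, let $X$ be a most parsimonious reconstruction, $\mathcal E_e$ its number of changes on $e$, and $d$ Hamming distance. Lemma 7 holds by the same exchange. Walking around an optimal tree gives $\Lambda\le2S^\star$. The remaining upper-bound arguments are unchanged. The first paragraph of the proof of Lemma 12 makes the lower-bound examples strict. $\square$

## 5. Discussion

The TBR and SPR guarantees need much less than global refitting of each neighboring topology. Lemma 7 tests only moves that keep every probability away from the deleted and inserted edges. The bounds therefore hold for any search that stops at a fit of finite loss where none of these moves helps.

The upper bounds also hold for symmetric models on any fixed alphabet, including Jukes–Cantor. Their proofs use only the entropy bound, closure of the channels under composition, and concavity of the fitted edge cost. Appendix C.2 of [1] supplies these three facts.

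Two quantitative questions remain. A TBR-optimal fit is SPR-optimal, so the SPR gap is at least four in the limit, but we do not know whether it is bounded. The smallest window size with a bounded gap lies between $7$ and $63$. Our results concern the quality of local optima and do not bound the number of steps needed to reach one.

## AI-use disclosure

The arguments and text of this manuscript were produced by Claude, an AI system.
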